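# The Two Complexities of (ε,m)-Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many samples are needed to find $m$ arms whose means are within $\epsilon$ of the $m$-th best. We treat both the *fixed budget* and the *fixed confidence* settings, for every $\epsilon$ and $m$ and every error probability that is polynomially small in the number of arms $K$. Neither setting is governed by the classical gap complexity $H_\epsilon$, which can be too large by a factor $\sqrt K$ in both at once. The two true complexities are explicit and incomparable: fixed confidence can be $K$ times harder, and fixed budget $\sqrt K$ times harder. With a fixed budget, one parameter-free algorithm matches on every instance the best forecaster that knows the means up to a permutation. With a fixed confidence we show that no algorithm can do this, and we give one that matches the same benchmark after a rounding of the means that preserves the complexity.

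## 1 Introduction

In $(\epsilon,m)$-best arm identification, a forecaster samples $K$ unknown distributions and must return $m$ of them, none more than $\epsilon$ below the $m$-th best. Consider a laboratory that shortlists $m$ compounds from a large library. It has two jobs: to find $m$ strong compounds, and, if it wants a guarantee, to show that the library does not hold $m$ much stronger ones. Standard algorithms do both by examining every compound. Yet the second job is a question about a count, which a random sample can often settle.

**Fixed budget.** For $\epsilon=0$ and $m=1$, Audibert et al. [1] proved a lower bound that holds even when the means are known up to a permutation, and matched it up to a logarithmic factor (see also [5]). Bubeck et al. [4] extended the algorithm to $m>1$ and conjectured the corresponding lower bound. For $m=1$, Katz-Samuels & Jamieson [12] and Zhao et al. [17] showed that an abundance of good arms makes it much easier to find one.

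**Fixed confidence.** Instance-dependent bounds for $m=1$ go back to Mannor & Tsitsiklis [15]. For $\epsilon=0$, the complexity of each instance is known up to small factors [6, 16], and up to constants when $m=1$ [2]. For general $(\epsilon,m)$, Kalyanakrishnan et al. [9] gave an upper bound in terms of $H_\epsilon$ and a worst-case lower bound. Degenne & Koolen [7] described the limit $\delta\to0$ by a variational formula.

Gabillon, Ghavamzadeh & Lazaric [8] showed that one algorithm, UGapE, attains $H_\epsilon$ in both settings, and suggested that $H_\epsilon$ is their common complexity. They asked whether the settings are equivalent, and for distribution-dependent lower bounds in the form of [1] for all $\epsilon\ge0$ and $m\ge1$ in both. To our knowledge, $H_\epsilon$ is still the best non-asymptotic guarantee for general $(\epsilon,m)$, up to logarithms. Our contributions are as follows.

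**Algorithm.** Section 3 gives a meta-algorithm, *Collect-and-Audit* (CAA). Its fixed-budget version needs neither $\epsilon$ nor the complexity. Its fixed-confidence version adds an audit that may leave most arms unsampled.

**Theoretical analysis.** Section 4 defines two complexities, $N_b$ and $N_c$, and proves upper and lower bounds that match up to logarithmic factors (Theorems 1 and 2).

**Problem complexity.** Section 4.4 separates $N_b$, $N_c$ and $H_\epsilon$ polynomially. It also shows that no single fixed-confidence algorithm matches the permutation benchmark on all instances (Theorem 3).

We borrow sequential halving from [11, 17], subsampling at several rates from [12], and the separation of search from verification from [10]. Lemma 6 adapts the swapping argument of [16], and Lemma 7 is in the spirit of the permutation argument of [1]. Finding arms above a known threshold is studied in [12, 14]. Our counting problem is a multiscale relative of the coin problem of Lee & Valiant [13].

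## 2 Problem Formulation

There are $K$ arms with means $1\ge\mu_1\ge\dots\ge\mu_K\ge0$. The forecaster does not know this order. Upper bounds hold for all 1-sub-Gaussian arms, including arms bounded in $[0,1]$. Lower bounds are for Gaussian arms of variance 1.

Let $1\le m<K$ and $\epsilon\in[0,1]$, with $\mu_m+\epsilon>\mu_{m+1}$. Arm $k$ is *good* if $\mu_k\ge\mu_m-\epsilon$. The forecaster pulls arm $k$ a total of $T_k$ times and returns a set $\Omega$ of $m$ arms. It *errs* if some arm of $\Omega$ is not good.

We write $\ell=\log(2K)$, $R=\lceil\log_2K\rceil$ and $L=\log(1/\delta)$. Throughout, $L\ge c_0\ell$ for a large absolute constant $c_0$. The letters $c,C$ and the symbols $O(\cdot)$, $\asymp$ refer to absolute constants.

**Fixed budget.** The forecaster makes at most $n$ pulls. We ask for the smallest $n$ at which it errs with probability at most $\delta$.

**Fixed confidence.** The forecaster stops at a time $\tau$. It is *$\delta$-correct* if, for every mean vector in $\mathbb R^K$, it stops and errs with probability at most $\delta$. We ask for the smallest $\mathbb E\tau$.

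In lower bounds we first relabel the arms uniformly at random. This makes the forecaster *symmetric*, preserves $\delta$-correctness, and replaces its performance by the average over permutations.

## 3 Collect-and-Audit Algorithm

Every step below uses fresh samples. Both settings share the routine COLLECT, which makes at most $C\ell^3n$ pulls.

> **HALVE**$(P,a,n)$. If $|P|>n$, return $\emptyset$. While $|P|>a$, pull each arm of $P$ $\lfloor n/|P|\rfloor$ times and keep the $\lceil|P|/2\rceil$ empirically best. Return $P$.
>
> **COLLECT**$(q,n)$. Start from $S=\emptyset$. While $a=q-|S|>0$:
> 1. For $f=1,\frac12,\dots,2^{-R}$, form $P$ by including each arm outside $S$ independently with probability $f$, and run HALVE$(P,a,n)$.
> 2. Pull each returned arm $\lfloor n/a\rfloor$ times and add the $\lceil a/4\rceil$ empirically best to $S$. If there are too few, complete arbitrarily.

The fixed-budget algorithm **CAAb** returns COLLECT$(m,\lfloor n/(C\ell^3)\rfloor)$.

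For fixed confidence, let $\ell_n=\log(2Kn)$ and $L_n=L+10\ell_n$. A *$z$-interval* for an arm pulled $T$ times is its empirical mean $\pm\sqrt{2(z+4\ell_n)/T}$, or $\mathbb R$ if $T=0$. The *mirror* of a routine applies it to the rewards $1-X$.

> **LOWER**$(S,z,n)$. For each arm of $S$, record the largest lower end of its $z$-intervals so far. For $n$ rounds, pull the arm with the smallest record. Return the smallest record. **UPPER** is the mirror routine and returns an upper bound.

The next routine tests whether more than $K-m$ arms have mean at most $\theta$. If this is false, $b$ remains an upper bound on the number of such arms in the pool $P$.

> **POLL**$(\theta,n)$. Let $P$ contain all arms, $b=K-m$ and $b_0=L/(100\ell_n)$. Accept as soon as $b<0$. For $x=2,1,\frac12,\dots$, as long as $x\ge n^{-1/2}$:
> 1. *Thinning.* While $w=|P|>nx^2$, keep each arm of $P$ with probability $\frac12$, leaving $w'$ arms. Let $v=\min(b,w-b)_+$. Replace $b$ by $b/2$ if $b\le w-b$, and by $w'-(w-b)/2$ otherwise. Then add $\sqrt{(v+1)L_n}$ to $b$. Give up if more than $R$ thinnings are needed in total.
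> 2. *Removal.* Pull each arm of $P$ $\lceil128(\ell+L_n/b_0)/x^2\rceil$ times. Remove the arms whose empirical mean is farther than $x/4$ from $\theta$. Subtract from $b$ the number removed below $\theta$, and add $b_0$.

> **CAAc.** For $n=2,4,8,\dots$:
> 1. Let $S=$ COLLECT$(m,n)$ and $\theta=\epsilon+{}$LOWER$(S,L_n,n)$.
> 2. If POLL$(\theta,n)$ accepts, return $S$.
> 3. For each power of two $j\le m+1$, obtain $W_j$ from the mirror of COLLECT$(K-m-1+j,n)$. Say that $j$ *passes* if UPPER$(W_j,L_n/\max(1,j-1),n)\le\theta$. If some $j\ge2$ passes, return $S$.
> 4. If $j=1$ passes, share $n$ pulls equally among the arms outside $S\cup W_1$ and form their $L_n$-intervals. If one lies in $(-\infty,\theta]$, return $S$. If all lie in $[\theta-\epsilon,\infty)$, return the complement of $W_1$.

Epoch $n$ of CAAc makes $O(n\ell_n^4)$ pulls.

## 4 Theoretical Analysis

We first define the complexities. The cost of comparing every arm with a level $u$ at resolution $x>0$ is
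$$H(u,x)=\sum_k\frac1{(x+|\mu_k-u|)^2}.$$
We write $H_P$ for the sum over a set $P$. The complexity of [8] satisfies $H_\epsilon\asymp H(\mu_m,\epsilon+\mu_m-\mu_{m+1})$.

For a threshold $\theta$, let $d_r=\mu_r-\theta$. The cost of *collecting* $q$ arms above $\theta$ is
$$\Gamma^+(\theta;q,z,y)=\max_{1\le a\le q}\ \min_{r>q-a,\ d_r>0}\left[\frac{(a+y)\,H(\mu_r,d_r)}{r-q+a}+\frac{az}{d_r^2}\right],\tag{1}$$
with $\min\emptyset=\infty$. When $a$ arms are still missing, at least $r-q+a$ of the top $r$ are available. The first term pays for finding them, and the second for checking them at confidence $e^{-z}$. Let $\Gamma^-$ be the mirror quantity for arms below $\theta$.

Let $\theta_b$ be the largest mean of an arm that is not good. The **fixed-budget complexity** is
$$N_b=\Gamma^+(\theta_b;m,L,L),$$
with $N_b=0$ if all arms are good.

Let $V(u,x)$ be the smaller of the number of arms $k\le m$ and the number of arms $k>m$ within $x$ of $u$. With $u_s=\mu_{m+1-s}$, the costs of the two audits are
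$$\Phi(\theta)=\min_{j\in\{1,2,4,\dots\},\ j\le m+1}\Gamma^-\big(\theta;K-m-1+j,\lceil L/j\rceil,0\big),$$
$$\Pi(\theta)=\min_{1\le s\le m,\ u_s<\theta}\ \sup_{x\ge\theta-u_s}H(u_s,x)\left[\frac Ls+\min\Big(1,\frac{L\,V(u_s,x)}{s^2}\Big)\right].\tag{2}$$
The **fixed-confidence complexity** is
$$N_c=\inf_{\mu_{m+1}<\theta<\mu_m+\epsilon}\max\Big\{\Gamma^+(\theta-\epsilon;m,L,0),\ \min\big(\Phi(\theta),\Pi(\theta)\big)\Big\}.$$
Here $\Gamma^+$ is nondecreasing in $\theta$, while $\Phi$ and each term of $\Pi$ are nonincreasing. We use three elementary facts.

**(H1)** $H(u,x)$ decreases and $x^2H(u,x)$ increases with $x$. If $|u-u'|\le x$, then $H(u',x)\le4H(u,x)$.

**(H2)** At most $4x^2H(u,x)$ arms lie within $x$ of $u$. Conversely, for some $x'\ge x$, at least $x'^2H_P(u,x)/(2\ell)$ arms of $P$ lie within $x'$ of $u$. To see this, sort the numbers $\max(x,|\mu_k-u|)$ as $x_1\le x_2\le\cdots$ and use $\sum_jx_j^{-2}\le2\ell\max_jj/x_j^2$.

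**(H3)** Let $d_q>0$ and $z\ge1$. At $r=q-\lfloor a/2\rfloor$, the arms $r,\dots,q$ give $H(\mu_r,d_r)\ge a/(8d_r^2)$. So the bracket in (1) is at most $(2+2y+8z)H(\mu_r,d_r)$. Hence $\Gamma^+(\theta;q,z,y)\le C(y+z)H(\theta,d_q)$.

### 4.1 Analysis of the Collection Step

Both settings rest on the next two lemmas. Lemmas 3–7 are in Appendix A.

**Lemma 1.** *Let $z\ge y\ge c_0\ell$, $\theta\ge-1$, $\Gamma=\Gamma^+(\theta;q,z,y)$ and $n\ge C\ell^4\Gamma$. With probability at least $1-e^{-y}$, all arms of $S=$ COLLECT$(q,n)$ lie above $\theta$, and $z\sum_{i\in S}d_i^{-2}\le C\ell\,\Gamma$.*

*Proof.* Consider an iteration with $a$ arms missing. Let $r$ minimize the bracket in (1) at $\lceil a/4\rceil$, and write $d=d_r$ and $H=H(\mu_r,d)$. At least $g=r-q+a\ge3a/4$ arms outside $S$ have mean at least $\mu_r$, and
$$(a+y)H/g+az/d^2\le4\Gamma.$$

If $g\le32(a+y)$, then $(1+y/g)H\le C\Gamma$, and Lemma 3 applies to the run with $f=1$.

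Otherwise, take $f$ with $16(a+y)\le fg\le32(a+y)$. By Chernoff bounds, except with probability $2e^{-2y}$, the set $P$ contains $8(a+y)$ of these $g$ arms and $H_P(\mu_r,d)\le2fH+Cy/d^2\le C\Gamma$. So Lemma 3 applies again.

Thus at least $\lceil a/4\rceil$ returned arms have mean at least $\mu_r-d/2$. Since $n\ge Cay/d^2$, the final estimates are all accurate to $d/8$, except with probability $e^{-2y}$. The added arms then have $d_i\ge d/4$ and contribute at most $16\Gamma$ to $z\sum_i d_i^{-2}$. There are $O(\ell)$ iterations, and the total failure probability is $O(\ell^2)e^{-2y}\le e^{-y}$. □

Call arm $k$ *$z$-certified above $\theta$* if $d_k>0$ and $T_kd_k^2\ge z$. Certification below $\theta$ is the mirror notion.

**Lemma 2.** *Let a symmetric forecaster make at most $n$ pulls, and let $a,z\ge1$. Let $k_1,k_2,\dots$ be distinct arms above $\theta$ with $aH(\mu_{k_j},d_{k_j})/j+az/d_{k_j}^2\ge N$. The expected number of them that are $z$-certified is at most $C\ell^3an/N+(2K)^{-9}$. Consequently,*
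$$\mathbb P(\text{at least $q$ arms are $z$-certified above }\theta)\le\frac{C\ell^3n}{\Gamma^+(\theta;q,z,0)}+(2K)^{-9}.$$

*Proof.* An arm with $az/d_{k_j}^2\ge N/2$ needs $N/(2a)$ pulls to be certified, so at most $2an/N$ such arms are certified. Every other arm has $H(\mu_{k_j},d_{k_j})\ge jN/(2a)$. By Lemma 6 it is certified with probability at most $C\ell^2an/(jN)+(2K)^{-10}$. Summing over $j$ gives the first claim. For the second, take the maximizing $a$ in (1) and $k_j=q-a+j$, and apply Markov's inequality. □

In the lower bounds, $\alpha$ is a small absolute constant and $c_0\ge1/\alpha$, so that $2K\le e^{\alpha L}$. The constants in $O(\alpha L)$ do not depend on $\alpha$. The constant $c$ in each theorem is chosen last.

### 4.2 Bounds for the Fixed-Budget Setting

**Theorem 1.** *(a) With budget $n\ge C\ell^7N_b$, CAAb errs with probability at most $\delta$. This holds for all $\epsilon$ and $\delta$ simultaneously.*

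*(b) If $N_b>0$ and $n\le cN_b/\ell^3$, every forecaster errs with probability greater than $\delta$ on some permutation of $\mu$.*

*Proof.* Part (a) is Lemma 1 with $y=z=L$ and $\theta=\theta_b$.

For (b), take a symmetric forecaster and $\theta=\theta_b$. For a mean vector $\lambda$, let $e(\lambda)$ be the probability that $\Omega$ contains an arm of mean at most $\theta$. It is invariant under permutations of $\lambda$. It suffices to prove $e(\mu)\ge e^{-O(\alpha L)}$.

**Step 1: disguising a bad arm.** Let $\lambda$ have an arm $o$ of mean $\theta$, and $w$ other arms within $x$ of $\theta$, where $nx^2/w\le\alpha L$. Let $\lambda^\circ$ be obtained by moving $o$ to the *center* of these $w$ arms, as defined in Lemma 7. Suppose that under $\lambda^\circ$, with probability at least $\frac12$,
$$\text{some $i\in\Omega$ has }\ \lambda^\circ_i\le\theta+x\ \text{ and }\ T_i(\lambda_i^\circ-\theta)_+^2\le\alpha L.\tag{3}$$
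We claim that $e(\lambda)\ge e^{-O(\alpha L)}$.

Fix $i$ for which the event $G$ in (3) has probability at least $1/(2K)$. By symmetry we may take $i\ne o$, since another arm has the same mean as $o$. Apply Lemma 7 with $X=\{o\}$, target $\max(\theta,\lambda_i^\circ)$, protected arm $i$ and weights $\mathbb E[T_k\mid G]$. Then lower $i$ to $\theta$ if it lies above $\theta$. The result is a permutation of $\lambda$ in which $i$ has mean at most $\theta$. Its weighted squared distance from $\lambda^\circ$ is $O(\alpha L)$, so Lemma 5 proves the claim.

**Step 2: too few high arms.** Suppose that $\lambda$ has an arm at $\theta$, at most $m-a$ arms above $\theta+d$, and $nd^2\le\alpha aL$. We claim again that $e(\lambda)\ge e^{-O(\alpha L)}$.

If fewer than $a$ arms lie in $(\theta,\theta+d]$, then $e(\lambda)=1$. Otherwise use those arms in Step 1, with $x=d$. The set $\Omega$ contains at least $a$ arms of mean at most $\theta+d$, and the least pulled of them satisfies (3).

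**Step 3.** Let $a$ attain the maximum defining $N_b$, and write $H_k=H(\mu_k,d_k)$.

**Case 1. $a>L$.** Let $r=m-\lfloor a/2\rfloor$. By (H3), $N_b\le CLH_r$. By (H1) and (H2), there is $x\ge d_r$ for which the arms within $x$ of $\theta$ meet the requirement of Step 1.

Moving $o$ at most halves each $H_k$, because the term of arm $k$ is the largest in that sum. Since $a+L\le2a$, Lemma 2 applies under $\lambda^\circ$ to the good arms $k>m-a$, with $z=\alpha L$ and $N=\alpha N_b$. With probability at least $\frac12$, fewer than $a/4$ of them are certified. But $\Omega$ contains at least $\lfloor a/2\rfloor$ arms other than $o$ with index at least $r$. So (3) holds, and Step 1 concludes.

**Case 2. $L\sum_{k\le m}d_k^{-2}\ge N_b/40$.** As in (H2), some $a'\le m$ has $a'L/d_{m-a'+1}^2\ge N_b/(80\ell)$. Apply Step 2 to $\mu$ with $a'$ and $d=d_{m-a'+1}$.

**Case 3. Neither holds.** Call a good arm $k>m-a$ *useful* if $aL/d_k^2\le N_b/40$. The useful arms form a possibly empty range $m-a<k\le r$. With $j_k=k-m+a$, they satisfy
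$$H_k\ge j_kN_b/(4L).$$

For useful $k$, the arms of index greater than $r$ contribute at least half of $H_k$. Indeed, the top $m-a$ arms contribute less than $N_b/(40L)\le H_k/10$. The useful arms contribute at most $j_r/d_k^2$. This is at most $\frac25H_k$, because (H1) gives $d_k^2H_k\ge d_r^2H_r/4\ge\frac52j_r$.

Split the useful arms into blocks $2^t\le j_k<2^{t+1}$. Apply (H2) at the first arm of block $t$. This gives an interval of some length $x_t$ that contains the means of the block and of $w_t$ arms of index greater than $r$, with
$$2^tx_t^2/w_t\le C\ell L/N_b.$$
Move each block to the center of its $w_t$ arms, and call the result $\lambda$.

Step 2 applies to $\lambda$ with $d=\mu_{r+1}-\theta$. Hence some arm $i$ with $\lambda_i\le\theta$ has $\mathbb P_\lambda(i\in\Omega)\ge e^{-O(\alpha L)}$. By symmetry we may take $i$ to be an arm that was not moved.

Now restore the blocks one at a time by Lemma 7, protecting $i$ and using the weights $\mathbb E_\lambda[T_k\mid i\in\Omega]$. Each application uses the arms that currently carry the relevant $w_t$ means. We reach a permutation of $\mu$. By the triangle inequality over the $O(\ell)$ blocks, its weighted squared distance from $\lambda$ is at most $C\ell^3Ln/N_b\le\alpha L$. Lemma 5 concludes. □

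### 4.3 Bounds for the Fixed-Confidence Setting

The *rounding of $\mu$ at $\theta$* moves each mean down to the nearest point of the grid
$$\{0,\ \theta,\ \theta-\epsilon\}\cup\{\theta\pm2^j,\ \theta-\epsilon\pm2^j:\ j\in\mathbb Z\}.$$
It preserves the order of the arms and their side of $\theta$ and of $\theta-\epsilon$. It changes their distances to these two points by at most a factor 2.

**Theorem 2.** *(a) CAAc is $\delta$-correct, and $\mathbb E\tau\le CN_c\log^9(2KN_c)$.*

*(b) Every $\mu$ has a rounding $\mu'$, with $N_c(\mu')\asymp N_c(\mu)$, such that every $\delta$-correct forecaster has $\mathbb E\tau\ge cN_c(\mu)/\ell^5$ on average over the permutations of $\mu'$. If $\mu$ takes at most $3\ell$ distinct values, the same holds with $\mu'=\mu$.*

*Proof of (a).* **Step 1: correctness.** Within one call, the probability that some $z$-interval of a given arm misses its mean is at most $e^{-z}(2Kn)^{-2}$. These events concern independent sample streams. So, with an exceptional probability of $e^{-L_n}$ for each statement:

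- all arms of $S$ have mean at least $\theta-\epsilon$;
- if $j\ge2$ passes, at most $j-2$ arms of $W_j$ exceed $\theta$;
- if $j=1$ passes, no arm of $W_1$ exceeds $\theta$;
- the intervals in line 4 are valid.

Together with Lemma 4, these show that whenever $S$ is returned, at least $K-m+1$ means are at most $\theta$. Then $\mu_m\le\theta$ and $S$ is correct. If the complement of $W_1$ is returned, its means are at least $\theta-\epsilon$. Either it is a set of $m$ best arms, or $\mu_m\le\theta$, so it is correct too. The exceptional probabilities sum to at most $\sum_n10\ell_ne^{-L_n}\le\delta$.

**Step 2: cost.** Choose $\theta^*$ at which the maximum defining $N_c$ is at most $2N_c$. We show that every epoch with $n\ge C\ell_n^5N_c$ stops with probability at least $\frac34$. Summing over epochs then gives the bound.

Let $y=c_0\ell$, and note that $\Gamma^\pm(\cdot\,;q,zy,y)\le2y\,\Gamma^\pm(\cdot\,;q,z,0)$. By Lemma 1, $S$ lies above $\theta^*-\epsilon$ and
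$$L\sum_{i\in S}(\mu_i-\theta^*+\epsilon)^{-2}\le C\ell N_c.\tag{4}$$
A valid $z$-interval excludes all points farther than $d$ from the mean after $8(z+4\ell_n)/d^2$ pulls. Hence LOWER yields $\theta\in[\theta^*,2]$.

If a term of $\Pi(\theta^*)$ with $s\ge L$ is at most $2N_c$, then POLL accepts by Lemma 4.

If a term with $s<L$ is at most $2N_c$, then (H3) with $j\in(s/2,s]$ gives $\Phi(\theta^*)\le CN_c$. So it remains to treat the case $\Phi(\theta^*)\le CN_c$.

By the argument used for $S$, the minimizing $j$ passes and $W_j$ lies below $\theta^*$. If $j\ge2$, the algorithm stops. If $j=1$, there are $|S\cap W_1|$ arms outside $S\cup W_1$. If there are none, it stops. Otherwise $\epsilon>0$, and (4) gives $|S\cap W_1|L/\epsilon^2\le C\ell N_c$. The intervals in line 4 then have length at most $\epsilon$, so one of its two conditions holds. □

*Proof of (b).* **Step 1: the threshold.** Write $\Gamma(\theta)=\Gamma^+(\theta-\epsilon;m,L,0)$ and $A=\min(\Phi,\Pi)$. On $(\mu_{m+1},\mu_m+\epsilon)$, the function $\Gamma$ is continuous and tends to infinity at the right end. The function $A$ tends to infinity at the left end. It jumps by at most a factor 4, as one sees by replacing $x$ with $2x$ in (2). By monotonicity, $\Gamma(\theta)\asymp A(\theta)\asymp N_c$ at the point $\theta$ where they cross.

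Round $\mu$ at $\theta$. By (H1), the sums in (1) and (2) may be centered at their threshold, at the price of a constant factor. Also, the arms within $x\ge\theta-u_s$ of $u_s$ before rounding are within $6x$ of it afterwards, and conversely. Thus $\Gamma(\theta)$, $\Phi(\theta)$ and $\Pi(\theta)$ change by constant factors, and monotonicity gives $N_c(\mu')\asymp N_c(\mu)$.

From now on $\mu$ denotes $\mu'$, and $N\asymp N_c$ is a lower bound on these three quantities. Suppose that a symmetric $\delta$-correct forecaster has $\mathbb E\tau\le n/10$, where $n=cN/\ell^5$. We interrupt it after $n$ pulls. We will lower one returned arm below $\theta-\epsilon$ and bring $m$ other arms to at least $\theta$.

**Step 2: three likely events.** Let $Z_k=T_k(\theta-\mu_k)_+^2$ and $\beta=C_1\ell^4$, with $C_1$ large in terms of $\alpha$. Let $s$ be the largest index in $\{1,\dots,m\}$ with $u_s<\theta$ and
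$$H(u_s,\theta-u_s)\,L/s\le\beta n.\tag{5}$$
Set $s=0$ if there is none. Lemma 6 and the maximality of $s$ give
$$\sum_{k\le m-s}\mathbb E\min(1,Z_k)\le C\ell^3L/\beta+(2K)^{-9}.$$
By Markov's inequality and Lemma 2, each of the following has probability at least $0.9$:

- the forecaster stops within $n$ pulls;
- fewer than $m$ arms are $\alpha L$-certified above $\theta-\epsilon$;
- $\sum_{k\le m-s}\min(1,Z_k)\le\alpha L/\ell$.

Call $\sum_kT_k(\mu_k-\lambda_k)^2$ the *cost* of changing $\mu$ to $\lambda$. On these events, some $i\in\Omega$ can be lowered to $\min(\mu_i,\theta-\epsilon)-n^{-1/2}$ at cost $O(\alpha L)$. The set $W=\{k\le m-s:Z_k<1\}$ omits at most $\alpha L/\ell$ of the first $m-s$ arms. Raising each $k\in W$ to $\max(\mu_k,\theta)$ costs at most $\alpha L$.

**Step 3: the case $s=0$.** Apply the mirror of Lemma 2, using $\Phi(\theta)\ge N$. With probability at least $0.9$, for every power of two $j\le m+1$, fewer than $K-m-1+j$ arms have $Z_k\ge\max(1,\alpha L/(j\ell))$.

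Enlarge $W$ to $m+1$ arms by adding those outside it with the smallest $Z_k$. At most $\alpha L/\ell+1$ arms are added. The $j$-th largest added value is matched or exceeded by $K-m-1+j$ arms, so it is at most $1+2\alpha L/(j\ell)$. Raising the added arms therefore costs $O(\alpha L)$.

The pair $(i,W)$ is specified by $O(\alpha L/\ell)$ arms, so it takes some fixed value with probability $e^{-O(\alpha L)}$. Lower this $i$ and raise this $W\setminus\{i\}$. Arm $i$ is no longer good. By Lemma 5 it is still returned with probability $e^{-O(\alpha L)}>\delta$, a contradiction.

**Step 4: the case $s\ge1$.** We now hide the missing arms in the sampling noise. Since $\Pi(\theta)\ge N$ and (5) holds, there is $x\in[\theta-u_s,2]$ at which $H=H(u_s,x)$ and $V=V(u_s,x)$ satisfy
$$H\ge N/4,\qquad HLV/s^2\ge N/4.\tag{6}$$
Dividing by $HL/s\le\beta n$ shows that $s/L$ and $V/s$ are at least $\ell/(4C_1c)$, an arbitrarily large multiple of $\ell$. Also $x^2\le K/H\le K/n$.

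Fix $V$ arms with $k\le m$ and $V$ arms with $k>m$, all within $x$ of $u_s$. By Lemma 6, with probability at least $0.9$ the sum of $\min(1,T_kx^2)$ over them is at most
$$B=C\ell^2Vn/H+1.$$
As in Step 3, fix a value of $(i,W)$ that occurs together with all four events with probability $e^{-O(\alpha L)}$.

Since $x^2\le K/n$, the grid points within $x$ of $u_s$ are covered by $O(\ell)$ intervals of length $2n^{-1/2}$. This is the only use of rounding, and such a cover is automatic with $3\ell$ distinct means. Among our $2V$ arms we can therefore find $U\subset W$ and $U'\subset\{k>m\}$, avoiding $i$, of equal size $v\ge V/(C\ell)$, each lying in one interval.

Lower $i$ and raise $W\setminus\{i\}$. Then move each of $U$ and $U'$ to its largest mean, at an extra cost of $O(1)$. Call the result $\lambda$. The two groups now have means $h\ge\theta$ and $h'<\theta$, with $h-h'\le2x$. By Lemma 5, the event
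$$G=\Big\{\tau\le n,\ \ i\in\Omega,\ \sum_{k\in U\cup U'}\min(1,T_kx^2)\le B\Big\}$$
has $\mathbb P_\lambda(G)\ge e^{-O(\alpha L)}$.

Under $\mathbb Q_p$, let each arm of $U\cup U'$ independently have mean $h$ with probability $p$, and $h'$ otherwise. The event $G$ is invariant under permutations of these arms, so $\mathbb Q_{1/2}(G)\ge\mathbb P_\lambda(G)/(2v+1)$.

Let $\gamma=(3s+\sqrt{vL})/(2v)\le\frac14$. By Hoeffding's inequality, under $\mathbb Q_{1/2+\gamma}$ at least $v+3s$ of these arms have mean $h$, except with probability $e^{-L}$. In that case at least $|W|-1+3s\ge m$ arms reach $\theta$, and $i$ is not good. Hence
$$\mathbb Q_{1/2+\gamma}(G)\le2e^{-L}.\tag{7}$$

To compare the two mixtures, add to the transcript the mean of each arm of $U\cup U'$ just before its $\lceil x^{-2}\rceil$-th pull. Let $\pi$ and $\pi'$ be the posterior probabilities that a given arm has mean $h$, under $\mathbb Q_{1/2}$ and $\mathbb Q_{1/2+\gamma}$. Their odds differ by the fixed factor $(1+2\gamma)/(1-2\gamma)$, so $|\pi-\pi'|\le12\gamma\pi'(1-\pi')$.

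A pull before the disclosure thus has conditional $\chi^2$-divergence at most $2(\pi-\pi')^2(e^{4x^2}-1)\le C\gamma^2x^2$. The disclosure has at most $C\gamma^2$, and later pulls have none. On $G$ these divergences sum to at most $C\gamma^2B$. By (6),
$$\gamma^2B\le C\Big(\frac{\ell^4s^2n}{VH}+\frac{\ell^3Ln}{H}\Big)+1=O(\alpha L).$$
Lemma 5 gives $\mathbb Q_{1/2+\gamma}(G)\ge e^{-O(\alpha L)}$, which contradicts (7). □

### 4.4 Problem Complexity

By (H3), both $N_b$ and $N_c$ are at most $CLH_\epsilon$. For $N_c$, take $\theta=(\mu_m+\mu_{m+1}+\epsilon)/2$ and $j=1$. Both can be far smaller.

Let $\epsilon=\frac14$, $K>2m$ and $1\le s\le m$. The two families below have $LH_\epsilon\asymp KL$ and need no rounding. Substitution in (1) and (2) gives the following orders, with $N_c$ attained up to constants at $\theta=\frac98$ and $\theta=\frac58$ respectively.

| | Means | $N_b$ | $N_c$ |
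|---|---|---|---|
| I | $m$ arms at 1, the rest at 0 | $KL$ | $K+mL+KL/m$ |
| II | $m-s$ arms at 1, one at 0, the rest at $\frac12$ | $mL$ | $mL+KL/s+K\min(1,mL/s^2)$ |

**$H_\epsilon$ governs neither setting.** In family II with $m=s=\sqrt K$, both complexities are $\sqrt KL$. When $L\asymp\log K$, CAAc certifies its answer without pulling most of the arms.

**Fixed confidence can be harder.** In family II with $m=1$, we have $N_b\asymp L$ and $N_c\asymp KL$. This is the cost of verification observed in [12].

**Fixed budget can be harder.** In family I with $m=L=\sqrt K$, we have $N_b\asymp K^{3/2}$ and $N_c\asymp K$. The gap persists when the forecaster knows the complexity, and even the list of means. Balagopalan et al. [3] convert fixed-confidence algorithms into fixed-budget ones with logarithmic loss, given a bound on $\tau$ that holds with probability $1-\delta$. Family I shows that, for $(\epsilon,m)$ identification, a bound on $\mathbb E\tau$ would not suffice.

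**The limit $\delta\to0$ can mislead.** In family II with $m=\sqrt K$, $s=\sqrt m$ and $L\asymp\log K$, we have $N_c\asymp K$. As $\delta\to0$, however, $N_c/L\asymp K^{3/4}$.

Finally, the rounding in Theorem 2 cannot be removed by any better algorithm or formula. The proof is in Appendix B.

**Theorem 3.** *Let $m$ be large, $K=m^8$, $\epsilon=\frac12$ and $L=c_0\ell$. For every $\delta$-correct forecaster there is an instance on whose permutations it has average cost $\mathbb E\tau\ge cK$, while another $\delta$-correct forecaster has $\mathbb E\tau\le CKm^{-1/4}\ell^{3/2}$ on all of them.*

## 5 Summary and Discussion

We gave distribution-dependent lower bounds for all $(\epsilon,m)$ in both settings, as asked in [8], and algorithms that match them up to logarithmic factors. The settings share a collection step but have different complexities. A fixed budget pays for the risk that the search for good arms is unlucky. A fixed confidence pays for proving that few arms are much better than those returned.

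We have not optimized the logarithmic factors, and for $\epsilon=0$ specialized results are sharper. The lower bounds assume Gaussian arms and $\delta\le(2K)^{-c_0}$. We do not prove matching lower bounds for constant $\delta$.

## A Technical Lemmas

**Lemma 3.** *Let $P$ contain at least $g\ge a/2$ arms of mean at least $u\in[0,1]$. Let $0<d\le2$ and $n\ge C\ell^4[(1+y/g)H_P(u,d)+y/d^2]$. With probability at least $1-Re^{-2y}$, HALVE$(P,a,n)$ returns at least $a/4$ arms of mean at least $u-d/2$.*

*Proof.* The hypothesis implies $n\ge|P|$. Let $\eta=d/(2R)$ and $\kappa=1/(16R)$. We show by induction that after $j$ rounds, with $w$ arms left, at least $(1-2\kappa j)\min(g,w)$ of them have mean at least $u-j\eta$. Call such arms *strong*.

Let $w'=\lceil w/2\rceil$, $h=\lceil\kappa\min(g,w')\rceil$ and $\rho^2=2(\ell+2y/h)/\lfloor n/w\rfloor$. An estimate is off by more than $\rho$ with probability at most $e^{-2y/h}/K$. So, except with probability $e^{-2y}$, at most $h-1<\kappa\min(g,w')$ arms are inaccurate. If no accurate strong arm is dropped, the induction continues.

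Otherwise, every accurate survivor has mean at least $u-j\eta-2\rho$. This suffices if $2\rho\le\eta$. If $2\rho>\eta$, use
$$\rho^2\le C\ell\,[w(1+y/g)+y]/n.$$
The term $C\ell y/n$ is at most $\eta^2/8\le\rho^2/2$, so it can be absorbed on the left. Accurate survivors below $u$ lie within $4R\rho$ of $u$, and $d<4R\rho$. Their number is therefore at most $64R^2\rho^2H_P(u,d)\le\kappa w'$. So at least $(1-2\kappa)w'$ survivors are strong.

At the end $w\ge a/2$, and $\frac78\cdot\frac a2\ge\frac a4$. □

**Lemma 4.** *If at most $K-m$ means are at most $\theta$, POLL$(\theta,n)$ accepts with probability at most $4\ell_ne^{-L_n}$. Conversely, let $\theta\in[0,2]$, let some term of (2) with $s\ge L$ be at most $N$, and let $n\ge C\ell_n^3N$. Then POLL accepts with probability at least $0.9$.*

*Proof.* There are at most $4\ell_n$ steps. Under the first hypothesis, we claim that $P$ always holds at most $b$ arms of mean at most $\theta$, which prevents acceptance. A thinning preserves this except with probability $e^{-L_n}$. This is Hoeffding's inequality, applied to the low arms if $b\le w-b$ and to $\lceil v\rceil$ high arms otherwise. In a removal, each estimate is off by more than $x/8$ with probability at most $e^{-L_n/b_0}/K$. So more than $b_0$ high arms are removed as low with probability at most $e^{-L_n}$.

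For the converse, let $\beta=n/N$ and $\Lambda=\{k>m-\lceil s/2\rceil\}$. Let $d$ be the distance from $\theta$ to the largest mean in $\Lambda$. At least $s/2$ arms lie within $d$ of $u_s$, so $N\ge L/(8d^2)$. We follow the run through the first scale $x\le d$. All these scales have $x>d/2$, and hence $nx^2\ge\beta L/32$.

Let $f=2^{-t}$ after $t$ thinnings. By Chernoff and union bounds, with probability at least $0.9$ the following hold throughout:

- All estimates are accurate to $x/8$. Hence at scale $x$ the pool lies within $x$ of $\theta$, and so in the set $Y$ of arms within $3x$ of $u_s$.
- For $Y'$ equal to $Y$, $Y\cap\Lambda$ or $Y\setminus\Lambda$, we have $|P\cap Y'|\le2f|Y'|+C\ell_n$.
- Each thinning halves $|P\cap\Lambda|$ and $|P\setminus\Lambda|$, up to the square root of $L_n$ times that count.

We show that $\sigma=|P\cap\Lambda|-b$, initially $\lceil s/2\rceil$, always satisfies $\sigma\ge fs/4$.

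If a thinning occurs at scale $x$, then $nx^2<|P|$ and (H2) give $fH(u_s,3x)\ge cn$. Compare this with (2) at $3x$. Since $f\le1$ and $\beta$ is large, the minimum in (2) is below 1. With $V=V(u_s,3x)$ we obtain
$$fs^2\ge c\beta L(s+V).\tag{8}$$
Consequently $fs\ge L$ at all times, and POLL does not give up.

Let $M=\min(|P\cap\Lambda|,|P\setminus\Lambda|)$, so that $M\le Cf(s+V)$ and $v\le M+\sigma$. The count whose fluctuation affects $\sigma$ is $|P\cap\Lambda|=v+\sigma$ in the first branch of the update, and $|P\setminus\Lambda|\le v$ in the second. Using (8) and $\sigma\ge fs/4$, the new value of $\sigma$ is at least
$$\frac\sigma2-C\sqrt{(M+\sigma)L_n}\ \ge\ \frac\sigma2\Big(1-C\sqrt{\ell_n/\beta}\Big).$$
A removal decreases $\sigma$ by at most $b_0\le\sigma/(25\ell_n)$, since arms of $\Lambda$ are only removed as low.

Each step thus reduces $\sigma/f$ by at most a fraction $1/(25\ell_n)$, which closes the induction. After the first scale $x\le d$, no arm of $\Lambda$ remains, so $b=-\sigma<0$. □

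**Lemma 5.** *Let $\mathbb P,\mathbb Q$ be laws of a transcript of bounded length, and let $\chi_t$ be the conditional $\chi^2$-divergence of $\mathbb P$ from $\mathbb Q$ at step $t$. If $\sum_t\log(1+\chi_t)\le D$ on an event $G$, then $\mathbb Q(G)\ge\mathbb P(G)^2e^{-D}$. In particular, for Gaussian arms and any $G$ of positive probability,*
$$\mathbb P_{\lambda'}(G)\ge\tfrac14\mathbb P_\lambda(G)^2\exp\Big(-2\sum_k\mathbb E_\lambda[T_k\mid G]\,(\lambda_k-\lambda'_k)^2\Big).$$

*Proof.* Let $Z=d\mathbb P/d\mathbb Q$. Under $\mathbb P$, the variable $Z/\prod_t(1+\chi_t)$ has mean 1. By Cauchy–Schwarz,
$$\mathbb P(G)^2\le\mathbb E[Z1_G]\,\mathbb E[Z^{-1}1_G]\le e^D\,\mathbb Q(G).$$
For Gaussian arms, $\sum_t\log(1+\chi_t)=\sum_kT_k(\lambda_k-\lambda_k')^2$. Conditionally on $G$, this is at most twice its mean with probability at least $\frac12$. Apply the first claim to that part of $G$. □

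**Lemma 6.** *For a symmetric forecaster making at most $n$ pulls, every arm $k$ and every $0<x\le2$ satisfy*
$$\mathbb E\min(1,T_kx^2)\le C\ell^2n/H(\mu_k,x)+(2K)^{-10}.$$

*Proof.* By (H2), there are $x'\in[x,2]$ and $w\ge x'^2H(\mu_k,x)/(2\ell)$ arms within $x'$ of $\mu_k$. One of them, $j$, has $\mathbb ET_j\le n/w$. If $j=k$ we are done. Otherwise let $t^*=\lceil1/(100\ell x'^2)\rceil$ and $t\le t^*$.

Let $G_k$ be the event that $k$ is the first of the two arms to receive a $t$-th pull, and define $G_j$ likewise. These events involve only $t-1$ samples of each of the two arms. On those samples, the log-likelihood ratio for swapping the two means is $\mathcal N(D,2D)$ with $D\le1/(100\ell)$. It exceeds 1 with probability at most $e^{-20\ell}$.

By symmetry, the probability of $G_k$ after the swap is $\mathbb P(G_j)$. Hence $\mathbb P(G_k)\le e\,\mathbb P(G_j)+e^{-20\ell}$, and
$$\mathbb P(T_k\ge t)\le\mathbb P(G_k)+\mathbb P(G_j)\le4\,\mathbb P(T_j\ge t)+e^{-20\ell}.$$
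Sum over $t\le t^*$ and use $\min(1,T_kx^2)\le5\min(T_k,t^*)/t^*$. □

**Lemma 7.** *Let $W$ be a set of $w$ arms with means in a closed interval $I$ of length $x$. One of these means, called the* center*, has the following property. Let $X$ be a set of $s$ further arms placed at the center. Take any $s$ targets in $I$, any protected arm $i\notin X$, and any weights $t_k\ge0$ of sum at most $n$. Then the means of $W$ and the targets can be redistributed over $W\cup X$, leaving arm $i$ unchanged, so that the old and new mean vectors satisfy*
$$\sum_kt_k(\lambda_k-\lambda_k')^2\le Csnx^2/w.$$

*Proof.* Bisect $I$ repeatedly, keeping a closed half with the most arms of $W$. The $j$-th interval $I_j$ has length $x2^{-j}$ and holds at least $w2^{-j}$ arms. The intervals shrink to one of the means, which we take as the center.

If $w<8s$, give the targets directly to $X$, at cost at most $nx^2$.

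Otherwise, let $J$ be maximal with $w2^{-J}\ge8s$. At least $w2^{-j-1}\ge4s2^{J-j}$ arms of $W$ in $I_j$ have weight at most $2^{j+1}n/w$. So for $j=J,\dots,0$ we can choose disjoint sets $X_j$ of $s$ such arms, avoiding $i$. Give $X$ the means of $X_J$, give $X_j$ the means of $X_{j-1}$, and give $X_0$ the targets. The cost is at most
$$nx^24^{-J}+\sum_{j=0}^Js\,\frac{2^{j+1}n}w\,(x2^{1-j})^2\le Csnx^2/w.\qquad\square$$

## B Proof of Theorem 3

Let $\mathcal F$ be the family of instances with at most $m-\sqrt m$ *high* arms, whose means lie in $[\frac34,1]$ and are pairwise at least $m^{-3}$ apart, and with all other means equal to 0.

**Step 1: no forecaster is fast on all of $\mathcal F$.** Under $\mathbb Q_\pm$, let each arm independently be high with probability $p_\pm=(m\pm10\sqrt m)/K$, with a uniform mean in $[\frac34,1]$. With probability at least $0.95$, the instance lies in $\mathcal F$ under $\mathbb Q_-$. With the same probability, it has at least $m$ high arms under $\mathbb Q_+$.

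Suppose a symmetric forecaster has $\mathbb E\tau\le n/20$ throughout $\mathcal F$, where $n=cK$. Even if each pull discloses the mean of its arm, the Kullback–Leibler divergence between $\mathbb Q_-$ and $\mathbb Q_+$ over $n$ pulls is $O(n/K)$. So under $\mathbb Q_+$ the forecaster stops by time $n$ with probability at least $0.8$.

By then it has seen at most $2cm$ high arms in expectation. When it has seen fewer than $m$, it returns an arm that is known to have mean 0 or has never been pulled. An unpulled arm has mean 0 with probability $1-p_+$. For small $c$ the forecaster therefore errs with probability at least $\frac12$, a contradiction.

**Step 2: a forecaster tailored to $\mu\in\mathcal F$.** Give the forecaster the list of high means of $\mu$. All its estimates are made to fail with probability at most $\delta^2$. It proceeds as follows.

1. It picks any $m$ arms and checks, with $O(L)$ pulls each, that their means are at least $-\frac14$.
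2. It selects each arm independently with probability $f=2\sqrt L\,m^{-1/4}$ and estimates the selected means to within $\frac1{10}$.
3. It refines every estimate above $\frac18$ to an error below $m^{-3}/4$.
4. It returns the $m$ arms if they passed the check and the refined estimates lie within $m^{-3}/4$ of distinct entries of the list. Otherwise it runs CAAc with confidence $\delta/2$.

Suppose the $m$ checked arms are a wrong answer on some instance. Then at least $m$ means exceed $\frac14$. Group these arms by their nearest list entry, using a single group if the list is empty. There are at least $\sqrt m/2$ disjoint pairs within groups. Some pair is selected, except with probability $e^{-f^2\sqrt m/2}=\delta^2$, and the test in line 4 then fails. So the forecaster is $\delta$-correct.

On any permutation of $\mu$, the test succeeds whenever the estimates are accurate. The expected cost is $O(fKL+m^7L)=O(Km^{-1/4}\ell^{3/2})$. □
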